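# The Price of Fixed Data Volumes in UAV-Assisted Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much accuracy can be gained by controlling user participation and data volumes in unmanned aerial vehicle (UAV)-assisted federated learning (FL). We consider federated averaging with $K$ users, $I\ge2$ exact local gradient steps and a small constant learning rate $\eta$, on smooth strongly convex losses with Lipschitz Hessians. If each user keeps one data volume and at least two users join every slot, the best worst-case error floor is $\Theta(\eta^2)$. For $I\ge3$ we find its coefficient up to absolute constants. If volumes may vary while the sum of squared aggregation weights is capped at $s$, we find the coefficient of $\eta^2$ exactly. It decreases in $s$ and vanishes at $s^*=1-(1-1/K)/I$, where the floor drops to $O(\eta^4)$. For condition number at least 9, and $I\ge3$ or $K\ge4$, no schedule improves on this order, even on known quadratic losses.

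## I. Introduction

In FL, users train a shared model locally and a server averages the results [2]. When users hold different data, multiple local steps pull the average away from the optimum. This *client drift* leaves an error floor at a constant learning rate. A smaller learning rate lowers the floor but requires more rounds.

Rounds are expensive for a UAV server. Fu and Ku [1] minimize its mission energy over the trajectory, transmit powers, user participation and data volumes. Their accuracy constraint has a floor proportional to $\eta$ and penalizes the sum of squared aggregation weights. Their algorithm first lets data volumes vary between slots and then restores one volume per user. This raises two questions: what accuracy can these controls reach, and what is lost by fixing the volumes?

Existing analyses do not answer these questions. The lower bounds in [3], [4] concern weights that do not change between rounds. Mangold et al. [5] compute the first-order bias for uniform weights and remove it by extrapolating two runs. Lim et al. [6] describe the same bias by backward error analysis, and Wang [7] gives a sharp tradeoff between bias and conditioning under full deterministic aggregation. Control variates [3] remove drift, but change the local update. Running a schedule forward and then backward is Strang's idea [8], used for incremental gradient methods in [9]. Shaw and Whalley [10] obtain an $O(\eta^4)$ squared error this way, but need momentum.

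This paper leaves the algorithm of [1] unchanged and optimizes over all its schedules. We find the floor with fixed volumes (Theorem 1) and its exact leading term under a cap on the squared weights (Theorem 2). We then give moment conditions that decide which sets of weights can cancel drift (Theorem 3), and find the limit of that cancellation (Theorem 4). Our constructions balance the bias of parallel averaging [5], [6] against the opposite bias of sequential passes [11]. Theorem 4 is analogous to Sheng's order barrier for positive splitting methods [12], which concerns approximation of a flow rather than of its equilibrium.

## II. System Model and Problem Formulation

### A. System Model

A UAV serves $K\ge2$ users (UEs) in slots $n=0,\dots,N-1$. UE $k$ uses data volume $D_k[n]$ in slot $n$, with $D_k[n]=0$ if it is absent. Its aggregation weight is
$$p_k[n]=D_k[n]\Big/\sum\nolimits_j D_j[n].\tag{1}$$
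At least $a$ UEs participate in each slot, where $2\le a\le K$ is the parameter $a_{\min}$ of [1]. Volumes are *fixed* if $D_k[n]\in\{0,D_k\}$ with $D_k>0$, as in problem (P1) of [1]. They are *time-varying* if this restriction is dropped, as in Phase I of [1].

### B. FL Model

UE $k$ has loss $f_k$, and $w^*$ minimizes $F=\frac1K\sum_kf_k$. As in the convergence analysis of [1], volumes affect learning only through (1). Each slot has $I\ge2$ gradient steps with $0<\eta\le1/(2L)$:
$$w_{n,k}^0=w_n,\qquad w_{n,k}^{i+1}=w_{n,k}^i-\eta\nabla f_k(w_{n,k}^i),\qquad w_{n+1}=\sum\nolimits_kp_k[n]\,w_{n,k}^I.\tag{2}$$
An *instance* consists of losses and an initial point, in any dimension, satisfying the following assumptions.

**Assumption 1** (Curvature). $\mu\,\mathrm{Id}\preceq\nabla^2f_k\preceq L\,\mathrm{Id}$, where $0<\mu<L$.

**Assumption 2** (Lipschitz Hessians). Each $\nabla^2f_k$ is $M$-Lipschitz in operator norm. The case $M=0$ is that of quadratic losses.

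**Assumption 3** (Heterogeneity and initialization). $\|\nabla f_k(w^*)\|\le G$ and $\|w_0-w^*\|\le R_0$, where $G,R_0>0$.

Assumption 2 is not made in [1], but is usual in bias expansions [5]. We write
$$h=\eta I,\qquad \tau=1-\frac1I,\qquad s^*=1-\frac{1-1/K}{I}\in\Big(\frac12,1\Big).\tag{3}$$

**Remark 1.** Our theorems concern exact gradients. Suppose instead that gradients have unbiased noise of variance at most $\epsilon_v^2$, and that the schedule is set in advance. A local step takes the mean squared distance $d$ between the noisy and exact iterates to at most $(1-\eta\mu)^2d+\eta^2\epsilon_v^2$. By convexity, $d\le\eta\epsilon_v^2/\mu$ throughout. By smoothness, our upper bounds on the loss then hold in expectation, with a factor 2 and an added term $L\eta\epsilon_v^2/\mu$. That term dominates unless batches are large.

### C. Energy Consumption Model

In [1], every slot costs at least the energy of hovering during the upload. For the energy result only, we assume that any $a$ UEs with bounded data volumes can be served in one slot at bounded cost, and that there is no deadline.

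### D. Problem Formulation

For a nonempty set $\mathcal P$ of admissible weight vectors, the *error floor* is
$$\mathcal E(\mathcal P)=\inf_{N}\ \inf_{p[0],\dots,p[N-1]\in\mathcal P}\ \sup_{\text{instances}}\ \big(F(w_N)-F(w^*)\big).\tag{4}$$
Let $\mathcal P_D$ contain the weights allowed by fixed volumes $D$, and put $\mathcal E_{\rm fix}=\inf_D\mathcal E(\mathcal P_D)$. Let $\mathcal E_{\rm var}$ be the floor with time-varying volumes. Radio constraints and deadlines can only raise these floors.

Asymptotic notation refers to $\eta\to0$. Its constants may depend on $K,I,\mu,L,M,G,R_0$ and the admissible set, but not on $\eta$, $N$, $D$ or the dimension. *Absolute* constants depend on nothing.

## III. Limits of Participation and Data Volume Control

Our schedules are built from finite lists of weight vectors, and $\mathbb E$ denotes the average over a list. A list is *balanced* if $\mathbb Ep_k=1/K$ for all $k$. Its *mirrored schedule* runs the list forward, then backward, and repeats.

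### A. Fixed Data Volumes

**Theorem 1.** Let $\nu=(a-1)/K$, $\ell=L-\mu$ and $\Lambda=G^2(\ell\nu)^2/(\mu+\ell\nu)$. Under Assumptions 1–3,
$$\frac{(s^*-\frac12)^2}{50}\,\Lambda h^2-O(h^3)\ \le\ \mathcal E_{\rm fix}\ \le\ 6\Lambda h^2+O(h^3).\tag{5}$$
For $I\ge3$, the leading terms agree up to an absolute constant.

*Proof:* See Appendix A. ∎

The obstruction is that the $a-1$ smallest UEs can never hold more than half of the weight in a slot. The upper bound uses only two volume levels, although some of its slots include all UEs.

### B. Time-Varying Data Volumes

We first cap, in every slot, the quantity penalized in [1].

**Theorem 2.** Let $\mathcal P_s=\{p:\sum_kp_k^2\le s\}$, where $1/K\le s\le1$. Under Assumptions 1–3,
$$\mathcal E(\mathcal P_s)=\frac{G^2(\sqrt L-\sqrt\mu)^2}{8}\Big(\frac K{K-1}\Big)^2(s^*-s)_+^2\,h^2+O(h^3).\tag{6}$$
For $s\ge s^*$, the floor is $O(h^4)$. Both upper bounds are attained by mirroring the list of all permutations of any $p$ with $\sum_kp_k^2=\min(s,s^*)$.

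*Proof:* See Appendix D. ∎

Thus, below $s^*$, a tighter cap increases the drift. Since $s^*>1/2$, two UEs per slot suffice to cancel it to leading order.

Equal fixed volumes give exactly (6) with $s=1/a$. For fixed $a$ and $I\ge3$, this coefficient stays bounded away from zero as $K$ grows. In contrast, the coefficient for optimized fixed volumes in (5) decays like $K^{-2}$.

Interference and radio range can impose other admissible sets. The relevant conditions on a list, or on a probability distribution, are
$$\text{(C1)}\quad\mathbb Ep_k=\frac1K\ \ \text{for all }k,\qquad\qquad\text{(C2)}\quad\mathbb E[p_jp_k]=\frac1{IK^2}\ \ \text{for all }j\ne k.$$

**Theorem 3.** Let Assumptions 1–3 hold with $L\ge9\mu$, and let $\mathcal P$ be closed.

(a) If a list in $\mathcal P$ satisfies (C1), then $\mathcal E(\mathcal P)=O(h^2)$. If no distribution on $\mathcal P$ does, then $\mathcal E(\mathcal P)=\Omega(1)$.

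(b) If a list in $\mathcal P$ satisfies (C1) and (C2), then $\mathcal E(\mathcal P)=O(h^4)$. If no distribution on $\mathcal P$ does, then $\mathcal E(\mathcal P)=\Omega(h^2)$.

*Proof:* See Appendix E. ∎

For example, a single pair of UEs that can never upload together forces a floor of $\Omega(h^2)$.

**Remark 2.** Theorem 1 of [1] states an $O(\eta)$ floor for every schedule. Part (a), applied to full participation with unequal volumes, shows that a balance hypothesis is needed. Appendix C of [1] uses $f_k(w)\ge f_k(w^*)$, which can fail because $w^*$ need not minimize $f_k$.

**Theorem 4.** Let Assumptions 1–3 hold with $L\ge9\mu$, and let $I\ge3$ or $K\ge4$. There are absolute constants $c,C>0$ such that, for all sufficiently small $\eta$,
$$cBh^4\le\mathcal E_{\rm var}\le CBh^4,\qquad B=K^2\Big(L^3G^2+\frac{M^2G^4}{\mu}\Big).\tag{7}$$
The lower bound holds even if every weight vector is admissible. Its term involving $M$ holds for all $I,K\ge2$.

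*Proof:* See Appendix F. ∎

Bounded integer volumes give a finite set $\mathcal P$ of rational vectors. Then (C1) and (C2) are rational linear systems, so any feasible distribution can be replaced by a list. Under the hypotheses of Theorem 4, the floor is therefore $\Theta(1)$, $\Theta(h^2)$ or $\Theta(h^4)$, and two linear programs decide which.

Each lower bound in Theorems 2–4 uses one instance for all schedules and all $N$. It therefore also holds when the schedule is chosen with full knowledge of the losses. In Theorem 1, the instance depends on the design only through the ordering of the volumes.

### C. Energy Consumption

**Corollary 1.** Let Assumptions 1–3 hold with $L\ge9\mu$ and $M>0$. In the model of Section II-C, fix $I$ and optimize the constant learning rate and the schedule. As $\epsilon\to0$, the least energy that guarantees $F(w_N)-F(w^*)\le\epsilon$ is $\Theta(\epsilon^{-1/2}\ln\frac1\epsilon)$ with fixed volumes and $\Theta(\epsilon^{-1/4}\ln\frac1\epsilon)$ with time-varying volumes.

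*Proof:* See Appendix G. ∎

## IV. Numerical Example

Take $K=6$ and $a=2$, as in [1], and let $I=5$, so that $s^*=5/6$. The table evaluates the leading coefficient in (6), relative to uniform averaging. These values come from the formula, not from simulation.

| Participants per slot | $\sum_kp_k^2$ | Relative coefficient of $h^2$ |
|---|---|---|
| Six, equal volumes | $1/6$ | $1$ |
| Three, equal volumes | $1/3$ | $9/16$ |
| Two, equal volumes | $1/2$ | $1/4$ |
| Two, rotating ratio $3:1$ | $5/8$ | $25/256$ |
| Two, rotating ratio $(5+2\sqrt6):1$ | $5/6$ | $0$ |

By Theorem 1, no fixed volumes can reproduce the last row.

## V. Conclusion

Rotating unequal data volumes cancels the leading client drift, whereas fixed volumes with at least two participants per slot cannot. In the setting of Corollary 1, fixing the volumes multiplies the minimum energy by $\Theta(\epsilon^{-1/4})$. Our results assume exact gradients and a small constant learning rate. We have not determined the exact coefficient in Theorem 1, or the order of $\mathcal E_{\rm var}$ for quadratic losses when $I=2$ and $K\le3$.

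## Appendix A: Proof of Theorem 1

In all appendices, $w^*=0$ and $\omega=1-\eta\mu$. A gradient step is an $\omega$-contraction and maps $w$ to a point of norm at most $\omega\|w\|+\eta G$. Hence all iterates have norm at most $\max(R_0,G/\mu)$, and a slot moves the model by $O(h)$.

Put $b_k=\nabla f_k(0)$, $H_k=\nabla^2f_k(0)$, $H=\frac1K\sum_kH_k$ and $\|u\|_*^2=\langle u,H^{-1}u\rangle$. Note that $\sum_kb_k=0$. For symmetric $B_k$, the Cauchy–Schwarz inequality gives
$$\frac1K\sum_kB_k^2\preceq cH\quad\Longrightarrow\quad\Big\|\frac1K\sum_kB_ku_k\Big\|_*^2\le\frac cK\sum_k\|u_k\|^2.\tag{A.1}$$

**Lemma 1.** Let the mirrored schedule of a fixed balanced list have period $P$, and define
$$\xi=\frac\tau K\sum_kH_kb_k-\sum_{j,k}\mathbb E[p_jp_k]\,H_jb_k.\tag{A.2}$$
There is a point $w_\infty$ with $\|w_N-w_\infty\|\le\omega^{NI}\|w_0-w_\infty\|$ whenever $P$ divides $N$. Uniformly over instances,
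$$F(w_\infty)-F(0)=\tfrac18h^2\|\xi\|_*^2+O(h^3).$$
If $\xi=0$ and $\mu Ph\le1$, then $\|w_\infty\|\le(L^2G+MG^2)P^2h^2/(3\mu)$.

*Proof:* See Appendix B. ∎

For uniform weights, this recovers the expansion in [5].

For lower bounds, take vectors with $\sum_kv_k=0$ and $\|v_k\|\le1$, symmetric matrices $A,S$, and $\beta>0$. For $w=(x,y)$ with $y$ scalar, let
$$f_k(x,y)=\tfrac12\langle x,Ax\rangle+\tfrac12\lambda_ky^2-G\langle v_k,x\rangle-\beta y\langle Sv_k,x\rangle.\tag{A.3}$$
Whenever Assumption 1 holds, these losses have $w^*=0$ and $\|b_k\|\le G$. Define
$$\bar v=\sum_kp_kv_k,\qquad Q_S(p)=\tau\sum_kp_k\langle v_k,Sv_k\rangle-\langle\bar v,S\bar v\rangle.$$

**Lemma 2.** Let (A.3) satisfy Assumption 1 with $S=\mathrm{Id}$ and $A=\alpha\,\mathrm{Id}$. Suppose that, for some vectors $\zeta_1,\zeta_2$ and numbers $\lambda,\delta>0$,
$$\lambda_k=\lambda+\langle\zeta_1,v_k\rangle<\alpha\ \text{ for all }k,\qquad Q_{\rm Id}(p)\ge\delta+\langle\zeta_2,\bar v\rangle\ \text{ for all }p\in\mathcal P.$$
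Start at $w_0=(0,R_0)$. Uniformly over $N$ and all schedules in $\mathcal P$,
$$F(w_N)-F(0)\ge\frac{\beta^2G^2\delta^2}{8\lambda}h^2-O(h^3).$$

*Proof:* See Appendix C. ∎

*Lower bound.* Label the UEs so that $D_1\le\dots\le D_K$. Every slot includes a UE of index at least $a$, so $p_j\le1/2$ for $j<a$.

Let $v_k\in\mathbb R^{a-1}$ have coordinates $v_{k,j}=1_{\{k=j\}}-1/K$. Then
$$\|v_k\|^2=(1-\tfrac2K)1_{\{k<a\}}+\tfrac\nu K=\nu(1-\tfrac1K)+(1-\tfrac2K)\langle\mathbf 1,v_k\rangle\le1.$$
Since $\bar v_j=p_j-1/K$ and $p_j^2\le p_j/2$,
$$\|\bar v\|^2\le\nu(\tfrac12-\tfrac1K)+(\tfrac12-\tfrac2K)\langle\mathbf 1,\bar v\rangle.$$
The condition on $Q_{\rm Id}$ therefore holds with $\delta=\nu(s^*-\frac12)$. It holds on the set $\{p:p_j\le\frac12\text{ for }j<a\}$, which does not depend on $D$.

Choose $\alpha=\mu+4\ell/5$, $\beta=2\ell/5$ and $\lambda_k=\mu+\ell\|v_k\|^2/5$. The Hessian has quadratic form $\mu\|w\|^2+\frac\ell5\|2x-yv_k\|^2$, so Assumption 1 holds. The numbers $\lambda_k$ are affine in $v_k$ and less than $\alpha$, and their mean is $\lambda\le\mu+\ell\nu$. Lemma 2 gives the lower bound in (5).

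*Upper bound.* Give volume 1 to $a$ *light* UEs, and volume $IK$ to the other $K'=K-a$ *heavy* UEs. Put $\theta=IK/(IK+a)$, so that $\theta\ge\max(\tau,K'/K)$. Use three kinds of slot:

1. Each heavy UE appears with just the light UEs in a fraction $\tau/(K\theta^2)$ of the slots. This gives it mean weight $\tau/(K\theta)\le1/K$.
2. All UEs appear in the fraction of slots that raises each heavy UE's mean weight to $1/K$.
3. Only the light UEs appear in the remaining slots.

In the first two kinds, the heavy UEs jointly hold weight at least $\theta$. These slots therefore occupy a fraction at most $K'/(K\theta)\le1$. If $K'=0$, use only the third kind. All fractions are rational, so they define a list, which is balanced by symmetry.

Let $u_j=\tau b_j-K\sum_k\mathbb E[p_jp_k]b_k$. Then $\|u_j\|\le2G$ and $\sum_ju_j=0$, so
$$\xi=\frac1K\sum_j(H_j-\mu\,\mathrm{Id})u_j.$$
For heavy $j$, the moment $\mathbb E[p_jp_k]$ equals $\frac\tau K1_{\{j=k\}}+c_1$ for heavy $k$, and equals $c_2$ for light $k$. Balance gives $0\le c_1,c_2\le1/(KK')$. Hence $u_j=K(c_1-c_2)\sum_{k\text{ light}}b_k$ has norm at most $aG/K'$. It follows that
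$$\frac1K\sum_j\|u_j\|\le\frac{3aG}K\le6\nu G,\qquad\frac1K\sum_j\|u_j\|^2\le12\nu G^2.$$
The first bound gives $\mu\|\xi\|_*^2\le36(\ell\nu G)^2$. The second, with (A.1) and $(H_j-\mu\,\mathrm{Id})^2\preceq\ell H_j$, gives $\ell\nu\|\xi\|_*^2\le12(\ell\nu G)^2$. Adding these yields $\|\xi\|_*^2\le48\Lambda$, and Lemma 1 gives the upper bound. Finally, $s^*-\frac12\ge\frac16$ when $I\ge3$. ∎

## Appendix B: Proof of Lemma 1

Let $\Psi$ be the map of one period. Index its gradient steps by $\iota=(n,k,i)$, and put $\gamma_\iota=p_k[n]/I$ and $T_\iota=n+i/I$. For $\iota'=(n',k',i')$, define
$$\Gamma_{\iota\iota'}=\begin{cases}\gamma_{\iota'}&n'<n,\\ 1/I&n'=n,\ k'=k,\ i'<i,\\ 0&\text{otherwise.}\end{cases}$$
Starting from 0, the local iterates $z_\iota$ satisfy
$$z_\iota=-h\sum_{\iota'}\Gamma_{\iota\iota'}\nabla f_{k'}(z_{\iota'}),\qquad\Psi(0)=-h\sum_\iota\gamma_\iota\nabla f_k(z_\iota).\tag{B.1}$$
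Put $c_\iota=\sum_{\iota'}\Gamma_{\iota\iota'}b_{k'}$. We have $\|z_\iota\|\le hGT_\iota$ and $\sum_{\iota'}\Gamma_{\iota\iota'}T_{\iota'}\le T_\iota^2/2$. Therefore $\|z_\iota+hc_\iota\|\le LGh^2T_\iota^2/2$, and
$$\|\nabla f_k(z_\iota)-b_k+hH_kc_\iota\|\le\tfrac12(L^2G+MG^2)h^2T_\iota^2.$$

Write $\bar b_n=\sum_kp_k[n]b_k$ and $\bar H_n=\sum_kp_k[n]H_k$. Balance gives $\sum_n\bar b_n=0$. Mirroring makes the sums of $\bar H_n\bar b_{n'}$ over $n'<n$ and over $n'>n$ equal, so each is $-\frac12\sum_n\bar H_n\bar b_n$. Thus
$$\sum_\iota\gamma_\iota H_kc_\iota=\sum_{n'<n}\bar H_n\bar b_{n'}+\frac{\tau P}{2K}\sum_kH_kb_k=\frac P2\,\xi.$$
Since $\sum_\iota\gamma_\iota T_\iota^2\le P^3/3$, we obtain
$$\|\Psi(0)-\tfrac12Ph^2\xi\|\le\tfrac16(L^2G+MG^2)(Ph)^3.\tag{B.2}$$

The map $\Psi$ is an $\omega^{PI}$-contraction. When $\mu Ph\le1$, its fixed point satisfies $\|w_\infty\|\le2\|\Psi(0)\|/(\mu Ph)$. This proves the last claim, and also gives $\|w_\infty\|=O(h)$ in general.

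On a ball of radius $O(h)$, balance and Assumption 2 show that the Jacobian of $\Psi$ is $\mathrm{Id}-PhH+O(h^2)$. Hence $(H+O(h))w_\infty=\Psi(0)/(Ph)$, and
$$F(w_\infty)-F(0)=\frac{1+O(h)}2\,\Big\|\frac{\Psi(0)}{Ph}\Big\|_*^2.\tag{B.3}$$
Substituting (B.2) finishes the proof. Note that (B.3) uses only balance and $\Psi(0)=O(h^2)$. ∎

## Appendix C: Proof of Lemma 2

We construct a region that no admissible slot can leave. For the losses (A.3), fix a sign and a vector $\zeta$, and put
$$\Phi=\frac G\beta y-\frac12\langle x,Sx\rangle\pm\frac12y^2,\qquad\tilde\Phi=\Phi+\frac{Gh}2\langle\zeta,x\rangle.$$
Direct calculation gives
$$\psi_k:=-\langle\nabla\Phi,\nabla f_k\rangle=\langle Sx,Ax\rangle-\lambda_k\Big(\frac G\beta y\pm y^2\Big)-\beta y\langle Sx,(S\mp\mathrm{Id})v_k\rangle.\tag{C.1}$$

**Lemma 3.** If a slot with weights $p$ maps $w$ to $w^+$, and $\varrho=\|w\|+h$, then
$$\tilde\Phi(w^+)-\tilde\Phi(w)=h\sum_kp_k\psi_k(w)+\frac{G^2h^2}2\big(Q_S(p)+\langle\zeta,\bar v\rangle\big)+O(h^2\varrho).$$

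*Proof:* At the local iterates, $\nabla f_k=(-Gv_k,0)+O(\varrho)$. Thus $w_k^i=w+(i\eta Gv_k,0)+O(h\varrho)$. Since $\psi_k$ is a quadratic form plus a multiple of $y$, we have $\psi_k(w_k^i)=\psi_k(w)+O(h\varrho)$. Expanding the quadratic $\Phi$ at each of the $I$ steps gives
$$\Phi(w_k^I)-\Phi(w)=h\psi_k(w)-\frac{G^2h^2}{2I}\langle v_k,Sv_k\rangle+O(h^2\varrho).$$
Also $w_k^I-w^+=(hG(v_k-\bar v),0)+O(h\varrho)$, so
$$\Phi(w^+)-\sum_kp_k\Phi(w_k^I)=\frac{G^2h^2}2\sum_kp_k\langle v_k-\bar v,S(v_k-\bar v)\rangle+O(h^2\varrho).$$
Combine these identities with $x^+-x=hG\bar v+O(h\varrho)$. ∎

Now take the plus sign, and set
$$R=G/\beta,\qquad\zeta=\frac\delta\lambda\zeta_1-\zeta_2,\qquad\phi=\frac{G^2\delta h}{2\lambda}.$$
We show that, for a suitable constant $C$ and small $h$, every global iterate satisfies
$$y>0,\qquad\tilde\Phi\ge\phi-Ch^2.\tag{C.2}$$
This holds at $w_0$. A slot changes $\tilde\Phi$ by at most $C_1h$, so for the second inequality we need only consider $0\le\tilde\Phi(w)\le\phi+C_1h$.

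In that case $\Phi(w)=O(h)$. If $y>\|x\|$, then $Ry\le\Phi$ and $y=O(h)$. In all cases, therefore, $y^2\le\|x\|^2+O(h^2)$ and $\varrho=O(\|x\|+h)$. Put $\bar\lambda=\sum_kp_k\lambda_k\ge\mu$. By (C.1),
$$\sum_kp_k\psi_k=\alpha\|x\|^2-\bar\lambda\big(\Phi+\tfrac12\|x\|^2+\tfrac12y^2\big)\ge(\alpha-\max_k\lambda_k)\|x\|^2-\bar\lambda\tilde\Phi-O(h\|x\|+h^2).$$
The choice of $\zeta$ gives $Q_{\rm Id}(p)+\langle\zeta,\bar v\rangle\ge\delta\bar\lambda/\lambda$. Apply Lemma 3 and complete the square in $\|x\|$ to obtain
$$\tilde\Phi(w^+)-\phi\ge(1-h\bar\lambda)\big(\tilde\Phi(w)-\phi\big)-C_2h^3,$$
where $C_2$ does not depend on $C$. Taking $C=C_2/\mu$ preserves the second inequality in (C.2).

That inequality implies
$$Ry+\tfrac12y^2=\tilde\Phi+\tfrac12\|x\|^2-\tfrac{Gh}2\langle\zeta,x\rangle\ge\phi-O(h^2)>0.$$
Hence $y>0$ or $y<-2R$. Since a slot moves $y$ by $O(h)$, it remains positive. The same display then gives $y_N\ge\phi/R-O(h^2)$. Finally, $F(w_N)-F(0)\ge\lambda y_N^2/2$. ∎

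## Appendix D: Proof of Theorem 2

From here on, $v_1,\dots,v_K\in\mathbb R^{K-1}$ are unit vectors with $\langle v_j,v_k\rangle=-1/(K-1)$ for $j\ne k$. They sum to zero and satisfy
$$\|\bar v\|^2=\frac{K\sum_kp_k^2-1}{K-1},\qquad p_k=\frac1K+\frac{K-1}K\langle v_k,\bar v\rangle,\qquad\frac1K\sum_kv_kv_k^T=\frac{\mathrm{Id}}{K-1}.\tag{D.1}$$
Put $\delta=\frac K{K-1}(s^*-s)_+$.

*Lower bound.* Let $s<s^*$. Then $Q_{\rm Id}(p)=\tau-\|\bar v\|^2\ge\delta$ on $\mathcal P_s$. Choose
$$\lambda_k=\lambda=\sqrt{\mu L},\qquad\alpha=L+\mu-\lambda,\qquad\beta^2=\lambda(\sqrt L-\sqrt\mu)^2.$$
On the plane spanned by $(v_k,0)$ and $(0,1)$, the Hessian has trace $L+\mu$ and determinant $\mu L$. Its other eigenvalues equal $\alpha\in(\lambda,L)$. Lemma 2 applies with $\zeta_1=\zeta_2=0$.

*Upper bound.* Put $s'=\min(s,s^*)$. The stated list is balanced, with $\mathbb Ep_k^2=s'/K$ and $\mathbb E[p_jp_k]=(1-s')/(K(K-1))$ for $j\ne k$. Since $\sum_kb_k=0$,
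$$\xi=\frac\delta K\sum_k(H_k-H)b_k.$$
From $H_k^2\preceq(L+\mu)H_k-\mu L\,\mathrm{Id}$ we get the Kantorovich-type inequality
$$\frac1K\sum_k(H_k-H)^2\preceq(L+\mu)H-\mu L\,\mathrm{Id}-H^2\preceq(\sqrt L-\sqrt\mu)^2H.$$
By (A.1), $\|\xi\|_*^2\le\delta^2G^2(\sqrt L-\sqrt\mu)^2$. Lemma 1 gives (6), and gives $O(h^4)$ when $\delta=0$. ∎

## Appendix E: Proof of Theorem 3

Conditions (C1) and (C2) imply $\mathbb E[p_jp_k]=\frac\tau K1_{\{j=k\}}+\frac1{IK^2}$, and hence $\xi=0$. Both upper bounds follow from Lemma 1.

Suppose that no distribution satisfies (C1). By (D.1) and separation, there are a unit vector $\zeta$ and $\delta>0$ with $\langle\zeta,\bar v\rangle\ge\delta$ on $\mathcal P$. Take $f_k(x)=\frac\mu2\|x\|^2-G\langle v_k,x\rangle$ and $x_0=R_0\zeta$. Then $x^+=\omega^Ix+(1-\omega^I)G\bar v/\mu$, so $\langle\zeta,x_N\rangle\ge\min(R_0,G\delta/\mu)$. This proves (a).

For (b), given $\lambda$, define
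$$\rho=(1-\eta\lambda)^I,\qquad\mathrm{Av}(X)=(1-\rho)\sum_{n<N}\rho^{N-1-n}X_n.$$

**Lemma 4.** Let $8\mu\le\lambda\le8L/9$. Fix a vector $\zeta$ and an invertible symmetric $S$ with $\|S\|\le1$. There are a quadratic instance and a constant $\Phi_0>0$ such that, for all schedules and all $N$,
$$\rho^N\Phi_0+\frac{G^2h}{2\lambda}\mathrm{Av}\big(Q_S(p)+\langle\zeta,\bar v\rangle\big)\le O(\|w_N\|+h^2).$$

*Proof:* In (A.3), take $\lambda_k=\lambda$, $\beta=\lambda/8$ and $A=\frac\lambda2\mathrm{Id}+\frac\lambda4\mathrm{sgn}(S)$. The Hessian eigenvalues lie in $[\lambda/8,9\lambda/8]$. Use the minus sign in $\Phi$, and start at $(0,\min(R_0,G/\beta))$. There $\Phi_0:=\Phi(w_0)>0$.

By (C.1) and $\|Sx\|^2\le\langle x,|S|x\rangle$,
$$\psi_k+\lambda\Phi\ge\frac\lambda4\langle x,|S|x\rangle+\frac\lambda2y^2-\frac\lambda4|y|\,\|Sx\|\ge\frac\lambda8\big(\langle x,|S|x\rangle+y^2\big).$$
This positive definite form absorbs errors of size $O(h^2\|w\|)$ in Lemma 3, at a cost of $O(h^3)$. Thus
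$$\tilde\Phi(w^+)\ge\rho\,\tilde\Phi(w)+\frac{G^2h^2}2\big(Q_S(p)+\langle\zeta,\bar v\rangle\big)-O(h^3).$$
Unroll this inequality, using $1-\rho=\lambda h+O(h^2)$ and $\tilde\Phi(w_N)=O(\|w_N\|)$. ∎

Consider the continuous map
$$p\mapsto\Big(\bar v,\ \tau\sum_kp_kv_kv_k^T-\bar v\bar v^T\Big).$$
By (D.1), a distribution under which this map has mean zero satisfies (C1) and $\mathbb E[\bar v\bar v^T]=\tau\,\mathrm{Id}/(K-1)$. It therefore also satisfies (C2).

If no distribution satisfies both conditions, separation gives $S$, $\zeta$ and $\delta>0$ with $Q_S(p)+\langle\zeta,\bar v\rangle\ge\delta$ on $\mathcal P$. After a small perturbation and rescaling, $S$ is invertible and $\|S\|\le1$. The left side in Lemma 4 is then at least
$$\rho^N\Phi_0+(1-\rho^N)\frac{G^2\delta h}{2\lambda}=\Omega(h).$$
Hence $\|w_N\|=\Omega(h)$, and strong convexity proves (b). ∎

## Appendix F: Proof of Theorem 4

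### 1) Upper bound

Use the list $(1-\sqrt\tau)\mathbf 1/K+\sqrt\tau\,e_k$, $k=1,\dots,K$, where $e_k$ is a coordinate vector. All its weights are positive, and $\xi=0$. For each permutation $\pi$, let $\Psi_\pi$ be its mirrored period map with the UEs relabeled by $\pi$. Concatenate all $K!$ periods into one period with map $\Psi$.

Each $\Psi_\pi$ has Jacobian $\mathrm{Id}+O(h)$, and $\Psi_\pi(0)=O(h^3)$. Therefore $\Psi(0)=\sum_\pi\Psi_\pi(0)+O(h^4)$. One more substitution in (B.1) gives
$$\Psi_\pi(0)=-h^3\sum_{\iota,\iota'}\gamma_\iota\Gamma_{\iota\iota'}H_{\pi(k)}H_{\pi(k')}c_{\iota'}+r_\pi,\qquad\|r_\pi\|\le\frac{Mh^3}2\sum_\iota\gamma_\iota\|c_\iota\|^2+O(h^4).$$
Here $c_\iota=\sum_jc_{\iota j}b_{\pi(j)}$, with coefficients in $[0,3]$ that do not depend on $\pi$.

Let $\pi$ be uniformly random. Distinct $b_{\pi(j)}$ have nonpositive expected inner products, so $\mathbb E_\pi\|c_\iota\|^2\le9KG^2$.

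Next, condition on the values of $\pi$ on $J=\{k,k'\}$. Since $\sum_jb_j=0$, the conditional mean of $c_{\iota'}$ is $\sum_{j\in J}(c_{\iota'j}-\bar c)b_{\pi(j)}$. Here $\bar c$ is the mean of the other coefficients, or zero if there are none. This conditional mean has norm at most $6G$. Consequently,
$$\mathbb E_\pi[H_{\pi(k)}H_{\pi(k')}c_{\iota'}]=\frac1K\sum_jH_ju_j\quad\text{with }\|u_j\|\le6LG.$$
By (A.1), its $\|\cdot\|_*$-norm is at most $6L^{3/2}G$. Since $\sum_\iota\gamma_\iota=2K$ and the row sums of $\Gamma$ are at most $2K$,
$$\frac{\|\mathbb E_\pi\Psi_\pi(0)\|_*}{2Kh}\le K\Big(12L^{3/2}G+\frac{9MG^2}{2\sqrt\mu}\Big)h^2+O(h^3).$$
Equation (B.3) gives the upper bound.

### 2) Lower bound: common setup

Each hard instance is a direct sum of two blocks, which evolve separately under the same weights. The first block comes from Lemma 4 with $S=\mathrm{Id}$ and $\zeta=0$. The second is a *test block* with the same $\lambda$, started at zero. We give one test block for each term of $B$, and use the one for the larger term. Each block uses $G/2$ and $R_0/2$. This changes only absolute constants, so we keep the letters $G$ and $R_0$.

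We may assume that the final excess loss is at most $Bh^4$, so both blocks end within $O(h^2)$ of zero. Put $t_n=\|\bar v_n\|^2$. Lemma 4 gives
$$\rho^N=O(h),\qquad\mathrm{Av}(t)\ge\tau-O(h).\tag{F.1}$$
Thus an accurate schedule must use unequal weights. The next lemma shows that these make the model fluctuate. For the $x$-component of the test block, define
$$m_n=\frac{x_n}{hG}+\frac{\bar v_n}2,\qquad\hat m_n=\min(\|m_n\|,K),\qquad\varepsilon_n=\Big\|\frac{x_{n+1}-x_n}{hG}-\bar v_n\Big\|.$$

**Lemma 5.** If $K\ge4$, (F.1) holds and $\mathrm{Av}(\varepsilon)=O(h)$, then $\mathrm{Av}(\hat m^2)\ge K/336-O(h)$.

*Proof:* Put $q=\lfloor K/4\rfloor$. For $n<N-q$, let
$$d_n=\tfrac12\bar v_n+\sum_{j=1}^{q-1}\bar v_{n+j}+\tfrac12\bar v_{n+q},\qquad E_n=\sum_{j=0}^{q-1}\varepsilon_{n+j}.$$
Then $\|m_{n+q}-m_n-d_n\|\le E_n$ and $\|d_n\|\le K$. Hence $\|d_n\|\le\hat m_n+\hat m_{n+q}+E_n$, and
$$\|d_n\|^2\le2\hat m_n^2+2\hat m_{n+q}^2+2KE_n.$$
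On the other hand, $\langle\bar v_n,\bar v_{n'}\rangle\ge-1/(K-1)$ gives
$$\|d_n\|^2\ge\tfrac14t_n+\sum_{j=1}^{q-1}t_{n+j}+\tfrac14t_{n+q}-\frac{q(q-\frac12)}{K-1}.$$
All these sequences are bounded. Shifting an index by at most $q$, or dropping $q$ terms, changes $\mathrm{Av}$ by $O(h)$. Therefore
$$4\,\mathrm{Av}(\hat m^2)\ge\Big(q-\frac12\Big)\Big(\tau-\frac q{K-1}\Big)-O(h)\ge\frac K{14}\cdot\frac16-O(h).\qquad∎$$

### 3) The quadratic test block

Let $\lambda=8L/9$, $\alpha=\lambda/4$ and $\beta=\alpha/250$. For $w=(x,z,y)$, take
$$f_k=\alpha\big(\|x\|^2+\|z\|^2+\langle x,z\rangle\big)+\tfrac\lambda2y^2-G\langle v_k,x\rangle-\beta y\langle v_k,z\rangle.$$
The Hessian eigenvalues lie in $[\alpha-\beta,\lambda+\beta]\subset[\mu,L]$. With $r=1-\eta\lambda/2$, a local step is
$$x'=rx-\eta\alpha z+\eta Gv_k,\qquad z'=rz-\eta\alpha x+\eta\beta yv_k,\qquad y'=(1-\eta\lambda)y+\eta\beta\langle v_k,z\rangle.$$
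For $V=\frac{rG}\beta y-\langle x,z\rangle-\frac12y^2$, expansion gives
$$V(w')-(1-\eta\lambda)V(w)=\eta\Big[\alpha\langle x,x+\eta Gv_k\rangle+\alpha\|z\|^2+2\alpha y^2-\beta y\big(\langle v_k,x+z\rangle+\eta G\big)\Big]+O(\eta^2\|w\|^2).\tag{F.2}$$

Consider a slot starting at $w$, and put $\varrho=\|w\|+h$. Its local iterates are $w+(i\eta Gv_k,0,0)+O(h\varrho)$. For the first term of (F.2), we use the identity
$$\frac1I\sum_{i=0}^{I-1}\sum_kp_k\big\langle x+i\eta Gv_k,\ x+(i+1)\eta Gv_k\big\rangle=G^2h^2\Big[\|m\|^2-\frac t4+\frac{\tau(2-\tau)}3\Big].$$
The local endpoints satisfy
$$x_k^I=x+hGv_k+O(h\varrho),\qquad z_k^I=z-h(\tfrac\lambda2z+\alpha x)+\big(h\beta y-\tfrac12\tau\alpha Gh^2\big)v_k+O(h^2\varrho).$$
Averaging therefore contributes
$$V(w^+)-\sum_kp_kV(w_k^I)\ge\sum_kp_k\langle x_k^I-x^+,z_k^I-z^+\rangle=hG\big(h\beta y-\tfrac12\tau\alpha Gh^2\big)(1-t)+O(h^2\varrho^2).$$
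Define
$$g(t)=-\frac t4+\frac{\tau(2-\tau)}3-\frac{\tau(1-t)}2=\frac{2\tau-1}4\Big(t-\frac{2\tau}3\Big).$$
Unrolling (F.2) over the slot and adding the averaging term gives
$$V(w^+)-\rho V(w)\ge\alpha h\Big\{G^2h^2\big[\|m\|^2+g(t)\big]+\|z\|^2+2y^2-\frac{|y|X}{250}\Big\}-O(h^2\varrho^2),$$
where $X=\|x\|+\|z\|+2hG\le hG\|m\|+\|z\|+\frac52hG$.

Now use $|y|X/250\le y^2+X^2/250000$, together with
$$X^2\le3G^2h^2\|m\|^2+3\|z\|^2+19G^2h^2,\qquad\varrho^2=O(h^2\|m\|^2+\|z\|^2+y^2+h^2).$$
For small $h$, these give
$$V(w^+)-\rho V(w)\ge\alpha h\Big\{G^2h^2\big[\tfrac12\|m\|^2+g(t)-10^{-4}\big]+\tfrac12\|z\|^2+\tfrac12y^2\Big\}.\tag{F.3}$$

Since $V(w_0)=0$ and $V(w_N)=O(h^2)$, unrolling (F.3) first yields $\mathrm{Av}(\|w\|^2)=O(h^2)$. Because $\varepsilon_n=O(\|w_n\|+h)$, Lemma 5 applies when $K\ge4$.

By (F.1), $\mathrm{Av}(g(t))\ge\tau(2\tau-1)/12-O(h)$. The main term is nonnegative, and is at least $1/54$ if $I\ge3$. If $I\ge3$ or $K\ge4$, the square bracket in (F.3) thus has average at least $K/700$ for small $h$. Since $1-\rho\le\lambda h$,
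$$V(w_N)\ge KG^2h^2/2800.$$
But $V(w_N)=(G/\beta)y_N+O(h^3)$, so $y_N\ge cKLGh^2$ with $c>0$ absolute. The excess loss is at least $\lambda y_N^2/2$, which gives the first term of $B$.

### 4) The nonquadratic test block

Let $M>0$, $\lambda=8\mu$ and $\sigma=\lambda/M$. The function $\chi(x,y)=(1-e^{-\|x\|^2})\sin y$ has second and third derivatives bounded in operator norm, independently of the dimension. Choose an absolute $c_0\in(0,\frac12]$ with $c_0\|\nabla^2\chi\|\le\frac18$ and $c_0\|\nabla^3\chi\|\le1$. Then
$$f_k(w)=\tfrac\lambda2\|w\|^2-G\langle v_k,x\rangle-c_0\lambda\sigma^2\chi(w/\sigma)$$
satisfies Assumptions 1–3. A local step is
$$x'=(1-\eta\lambda\vartheta)x+\eta Gv_k,\qquad y'=(1-\eta\lambda)y+\eta\lambda c_0\sigma\cos(y/\sigma)\big(1-e^{-\|x\|^2/\sigma^2}\big),\tag{F.4}$$
where $\vartheta=1-2c_0e^{-\|x\|^2/\sigma^2}\sin(y/\sigma)$. Thus $y$ stays in $[0,\sigma]$ and $\vartheta$ stays in $[0,1]$.

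Using $\cos1>\frac12$ and $1-e^{-u}\ge\frac12\min(u,1)$, we obtain, for every $\eta\le1/(2L)$,
$$y_{n+1}\ge\rho y_n+\frac{c_0M\rho h}4J_n,\qquad J_n=\frac1I\sum_{i=0}^{I-1}\sum_kp_k[n]\min(\|x_{n,k}^i\|^2,\sigma^2).\tag{F.5}$$
Hence $y_N\ge\frac{c_0M\rho}{4\lambda}\mathrm{Av}(J)$. The iterates are bounded, so the terms with $i=0$ give $J_n=\Omega(\|x_n\|^2)$. Therefore $\mathrm{Av}(\|x\|^2)=O(h^2)$. Since $\varepsilon_n=O(\|x_n\|+h)$, Lemma 5 again applies when $K\ge4$.

We claim that
$$J_n/(hG)^2\ge\tfrac14\hat m_n^2+\tfrac1{24}-O(h).$$
If $\|x_n\|>2KhG$, then for small $h$ all $x_{n,k}^i$ have norm at least $KhG$, which proves the claim.

Otherwise, $x_{n,k}^i/(hG)=x_n/(hG)+(i/I)v_k+O(h)$, and the truncation at $\sigma^2$ is inactive. Over $(i,k)$, the main term has mean $m_n-\bar v_n/(2I)$ and variance at least $(1-I^{-2})/12\ge1/16$. The claim follows from $\|m_n-\bar v_n/(2I)\|^2\ge\frac14\|m_n\|^2-\frac1{48}$.

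For all $I,K\ge2$, we conclude that $y_N\ge cKMG^2h^2/\mu$ with $c>0$ absolute. The excess loss is at least $\mu y_N^2/2$, which gives the second term of $B$. ∎

## Appendix G: Proof of Corollary 1

For the upper bounds, use the lists in Theorem 2 with exactly $a$ positive weights. With fixed volumes, take these weights equal and $\eta=\Theta(\epsilon^{1/2})$. With time-varying volumes, take their squared sum to be $s^*$, which is possible because $1/a<s^*<1$, and take $\eta=\Theta(\epsilon^{1/4})$. By Lemma 1, $O(\eta^{-1}\ln\frac1\epsilon)$ slots suffice.

For the lower bounds, the instance $f_k=\frac\mu2\|w\|^2$ with $\|w_0\|=R_0$ requires $N=\Omega(\eta^{-1}\ln\frac1\epsilon)$.

In (F.4), $\|x\|+\|x'\|\ge\eta G$. Since $I\ge2$, this gives $J_n\ge\frac1I\min(\eta^2G^2/4,\sigma^2)$. By (F.5), the excess loss for $N\ge1$ is bounded away from zero whenever $\eta$ is. Thus $\eta\to0$ as $\epsilon\to0$.

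Theorem 1 now forces $\eta=O(\epsilon^{1/2})$ with fixed volumes. The $M$-term of Theorem 4 forces $\eta=O(\epsilon^{1/4})$ with time-varying volumes. Each slot costs at least a constant amount of energy, which completes the proof. ∎
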